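# On the Size of Spatial Branch-and-Bound Trees for Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pieces a domain must be cut into before a convex relaxation certifies a given bound for a nonconvex quadratically constrained quadratic program. We relate the answer to one number $r$, which measures how small the spectral norm of $X-xx^T$ can be among solutions $(x,X)$ of the root relaxation that contradict the bound. On a Euclidean ball, with any number of quadratic constraints, the least number of pieces is $\exp(\Theta(r))$, up to a fixed tolerance in the normalized constraints on which the constants depend. The lower bound holds even if every piece is convexified exactly, and the upper bound is attained by an explicit branching rule. On the box, with semidefinite and RLT constraints on each piece and the same kind of tolerance, the number of convex pieces is exponential in the dimension $n$ exactly when $r$ is at least of order $n$. Finally, for random box-constrained problems, with high probability every subdivision of the box into subexponentially many convex pieces leaves a constant relative gap. This remains true if triangle inequalities and RLT constraints of any fixed degree are added on each piece.

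**Keywords:** Quadratically constrained quadratic programming, spatial branch-and-bound, semidefinite programming, reformulation-linearization technique

## 1 Introduction

We study the quadratically constrained quadratic program

$$\text{(QCQP)}\qquad z^*=\min\{f_0(x)\,:\,f_i(x)\le d_i,\ i=1,\dots,q,\ x\in\mathcal F\},$$

with $f_i(x)=x^TQ_ix+c_i^Tx$ and no convexity assumptions on the $f_i$. The domain $\mathcal F\subset\Re^n$ is either the unit ball or the box $[0,1]^n$.

Anstreicher [1] showed that replacing $xx^T$ by a matrix variable $X$ is at least as strong as underestimating the $f_i$ separately. The exact lifted hull dominates convex envelopes. Semidefinite programming (SDP) combined with the reformulation-linearization technique (RLT) dominates αBB and D.C. underestimators. He also found that SDP, RLT and triangle inequalities solve 53 of 54 random box-constrained instances with $n\le60$ without branching. When a gap does remain, a relaxation is only as useful as the resulting branch-and-bound tree is small. We estimate the size of the best possible tree, instance by instance, allowing convex pieces of any shape.

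In Section 2 we define a parameter $r$ of the root relaxation and give a branching rule. In Section 3 we prove that on the ball the best tree has $\exp(\Theta(r))$ leaves, up to a fixed tolerance. With that tolerance, the rule is within a polynomial of the best subdivision that uses the exact lifted hull on every piece.

In Section 4 we consider the box, where relaxed solutions need not be the moments of any distribution on $\mathcal F$. We prove that every subdivision into at most $e^{\gamma n}$ convex pieces has a piece containing an almost undistorted affine copy of a prescribed neighborhood of bounded radius. This characterizes, again up to a tolerance, the instances on which SDP+RLT needs exponentially many pieces. In Section 5 we show that large random instances of the kind tested in [1] need exponentially many pieces, even with triangle inequalities.

Earlier estimates for spatial branching concern the limit of high accuracy in fixed dimension [9], or Lipschitz bounds [2]. Lower bounds for branching on general disjunctions are known for linear relaxations of integer programs [8, 12]. For random quadratic objectives, gaps at the root are known for the basic SDP [14], for the doubly nonnegative relaxation on the nonnegative part of the sphere [3], and for sums of squares on $\{\pm1\}^n$ [11]. The authors of [3] also observe that small instances can be misleading. These root results do not address subdivisions by arbitrary hyperplanes.

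**Notation** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The trace inner product is $A\bullet B$, and $e$ is the all-ones vector. For

$$Y=Y(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$$

we put $\Sigma=X-xx^T$, so $Y\succeq0$ if and only if $\Sigma\succeq0$. We often use

$$\|VV^T-V'V'^T\|_*\le\|V-V'\|_F\,(\|V\|_F+\|V'\|_F),\tag{1}$$

and the same inequality for second moment matrices of random vectors, with $L^2$ norms on the right.

## 2 A branching rule for QCQP

For a compact set $P$, the exact lifted hull is $\mathcal C(P)=\mathrm{Co}\{Y(x,xx^T):x\in P\}$. For compact convex $P$ and $k\ge2$, let $\mathcal R_k(P)$ consist of the matrices $Y(x,X)\succeq0$ that admit a linear functional $L$ on polynomials of degree at most $k$ in $z\in\Re^n$ with

$$L(1)=1,\qquad L(z)=x,\qquad L(zz^T)=X,\qquad L(g_1\cdots g_k)\ge0$$

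for all affine $g_1,\dots,g_k$ that are nonnegative on $P$. This is semidefiniteness together with RLT of degree $k$ [16].

For a polytope, $\mathcal R_2(P)$ is the doubly nonnegative relaxation of [1]. The set $\mathcal R_3(P)$ satisfies the triangle inequalities for any three affine functions with values in $[0,1]$ on $P$, since each such inequality is a sum of two products of three bound constraints. Clearly $\mathcal C(P)\subset\mathcal R_k(P)\subset\mathcal R_2(P)$. Composing $L$ with an affine map gives the following property.

**(A)** If $Y(x,X)\in\mathcal R_k(P)$ and $z\mapsto x'+A(z-x)$ maps $P$ into $P'$, then $Y(x',x'x'^T+A\Sigma A^T)\in\mathcal R_k(P')$.

For the ball let $R=1$ and $\mathcal D=\{Y\succeq0:\operatorname{tr}X\le1\}$. For the box let $R=\sqrt n$ and $\mathcal D=\mathcal R_2(\mathcal F)$. In both cases $\operatorname{tr}X\le R^2$ on $\mathcal D$. In Sections 2–4 we scale the data so that $\|Q_i\|\le1$ and $\|c_i\|\le R$. Let $d_0$ be the bound to be certified, and for $t\in\Re$ define

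$$\mathcal S(t)=\{Y\in\mathcal D\,:\,Q_i\bullet X+c_i^Tx\le d_i+tR^2,\ i=0,\dots,q\}.$$

With $\Delta(Y,Y')=\|x-x'\|/R+\|X-X'\|_*/R^2$, we have

$$Y\in\mathcal S(t),\quad Y'\in\mathcal D,\quad \Delta(Y,Y')\le\varepsilon\quad\Longrightarrow\quad Y'\in\mathcal S(t+\varepsilon).\tag{2}$$

A *subdivision* is a finite family of closed convex sets whose union is $\mathcal F$. Let $N_k(t)$ be the least size of a subdivision in which every member $P$ has $\mathcal S(t)\cap\mathcal R_k(P)=\emptyset$. For $t=0$ such a subdivision certifies $z^*>d_0$. Define $\tilde N(t)$ in the same way using $\mathcal C(P)$, and allowing nonconvex closed pieces. These numbers may be infinite, and

$$\tilde N(t)\le N_k(t)\le N_2(t).$$

Rectangular, simplicial and general hyperplane branching in the variables $x$ all produce subdivisions. Branching on optimality conditions does not, since its leaves need not cover $\mathcal F$.

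Our parameter is

$$r(t)=\sup\left\{\frac{R^2}{\|X-xx^T\|}\,:\,Y(x,X)\in\mathcal S(t)\right\},$$

with $r(t)=0$ if $\mathcal S(t)$ is empty. It is infinite exactly when $\mathcal S(t)$ contains a matrix of rank one. It is large when some relaxed solution has a small error in every single direction, even though the total error $\operatorname{tr}\Sigma$ may be large.

We now describe the rule. Fix $0<\delta\le1$ and a compact convex set $\mathcal S\subset\mathcal D$. Each node carries a region and a set $\mathcal S'$, which at the root are $\mathcal F$ and $\mathcal S$. A node with $\mathcal S'=\emptyset$ is a leaf. At any other node we perform the following *round*.

1. Let $\Pi_0$ project onto the orthogonal complement of all directions used at earlier rounds on the path to this node. Solve
$$\min\{\operatorname{tr}M\,:\,0\preceq M\preceq\Pi_0,\ \ M\bullet X\ge\delta R^2\ \text{ for all }Y(x,X)\in\mathcal S'\}.\tag{3}$$
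2. Let $v_1,\dots,v_m$ be orthonormal eigenvectors for all eigenvalues of the optimal $M$ that are at least $\delta/2$. Cut the region by a grid of spacing $\delta R/\sqrt m$ in the coordinates $v_j^Tx$.
3. Each nonempty cell $\{l_j\le v_j^Tx\le u_j,\ j=1,\dots,m\}$ is a child. Its set is $\mathcal S'$ with the added secant constraints
$$v_j^TXv_j-(l_j+u_j)v_j^Tx+l_ju_j\le0,\qquad j=1,\dots,m.\tag{4}$$

For $\mathcal S=\mathcal S(t)$, problem (3) is a convex program whose constraints can be separated by solving an SDP. Branching on eigenvectors of the objective goes back at least to [19], and disjunctions on eigenvectors of $X-xx^T$ are used in [15]. The directions in (3) are instead chosen to work against all relaxed solutions at once. The bound on the number of rounds below is similar in spirit to the reweighting argument of [4].

**Theorem 1.** *Let $r>0$. Assume that $\|\Pi\Sigma\Pi\|\ge R^2/r$ whenever $Y\in\mathcal S$ and $\Pi$ is an orthogonal projector with $(I-\Pi)\bullet\Sigma\le2\delta R^2$. Then the rule is well defined and ends with at most $(9/\delta)^{4r/\delta}$ leaves. Each leaf region $P$ has $\mathcal S\cap\mathcal R_2(P)=\emptyset$.*

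*Proof.* Scale so that $R=1$. We show by induction that at each round (3) is feasible, $m\le2r$, and

$$\sum_{j=1}^m v_j^TXv_j\ge\delta/2\quad\text{for all }Y\in\mathcal S'.\tag{5}$$

Directions from different rounds on a path are orthogonal, the sets $\mathcal S'$ decrease, and $\operatorname{tr}X\le1$. Hence (5) allows at most $2/\delta$ rounds on any path.

Consider a node with $\mathcal S'\neq\emptyset$. Constraint (4) implies $v_j^T\Sigma v_j\le(u_j-l_j)^2/4$. Summing over the earlier rounds gives

$$(I-\Pi_0)\bullet\Sigma\le\frac2\delta\cdot\frac{\delta^2}4=\frac\delta2\quad\text{on }\mathcal S'.$$

Put $s=\delta r$, and suppose that (3) has no feasible $M$ with $\operatorname{tr}M\le s$. By the minimax theorem, some $Y\in\mathcal S'$ has $M\bullet X<\delta$ for all $0\preceq M\preceq\Pi_0$ with $\operatorname{tr}M\le s$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Pi_0X\Pi_0$ on the range of $\Pi_0$, padded with zeros, and let $p=\lfloor s\rfloor$. Then

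$$\lambda_1+\dots+\lambda_p+(s-p)\lambda_{p+1}<\delta,$$

so $\lambda_{p+1}<\delta/s=1/r$. Form $\Pi$ by removing the first $p$ eigenvectors from $\Pi_0$ (all of them, if there are fewer). Since $\Sigma\preceq X$, we get $(I-\Pi)\bullet\Sigma\le2\delta$ and $\|\Pi\Sigma\Pi\|<1/r$, contrary to the assumption.

Thus the optimal $M$ has trace at most $\delta r$, and $m\le2r$. Also $M\preceq\sum_jv_jv_j^T+(\delta/2)I$, which gives (5).

Grid cubes in $\Re^m$ that meet the unit ball lie in the ball of radius 2, whose volume is at most $(8\pi e/m)^{m/2}$. A round therefore creates at most $(9/\delta)^m$ children, and the count follows. The last statement holds because the constraints (4) are valid for $\mathcal R_2(P)$. □

## 3 Two bounds for the ball

In this section $\mathcal F$ is the unit ball. We use Talagrand's transportation inequality [17] in the following form. If $\xi$ is a standard Gaussian vector and $\xi'$ has the law of $\xi$ conditioned on an event of probability $p$, then the two can be coupled so that $\mathbb E\|\xi-\xi'\|^2\le2\log(1/p)$.

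**Lemma 1.** *Let $Y\in\mathcal D$ and $0<\varepsilon\le1$. Let $\mathcal F$ be the union of $N$ closed sets, where $72\|\Sigma\|\log(3N)\le\varepsilon^2$. Then for one of these sets $P$ there is $Y'\in\mathcal C(P)$ with $\Delta(Y,Y')\le\varepsilon$.*

*Proof.* Write $\Sigma=VV^T$ and let $y=x+V\xi$, which has moments $(x,X)$. Put $\eta=\varepsilon/6$, so that $\|\Sigma\|\le\eta^2/2$. As a function of $\xi$, the norm $\|y\|$ is $\|V\|$-Lipschitz and has mean at most 1. By Gaussian concentration [6], $\|y\|\le1+\eta$ with probability at least $1-\exp(-1)$. Hence one of the sets $P$ contains $(1-\eta)y$ with probability at least $1/(2N)$.

Let $\xi'$ be $\xi$ conditioned on this event and coupled as above. Then $y'=(1-\eta)(x+V\xi')$ lies in $P$, so its moment matrix $Y'$ lies in $\mathcal C(P)$. Moreover,

$$(\mathbb E\|y-y'\|^2)^{1/2}\le\eta+\sqrt{2\|\Sigma\|\log(2N)}\le\varepsilon/3.$$

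Both vectors have $L^2$ norm at most 1, so (1) gives $\Delta(Y,Y')\le\varepsilon$. □

**Theorem 2.** *Let $\mathcal F$ be the unit ball. For all $n$, $q$, $t$ and $0<\varepsilon\le1$,*

$$\frac{\varepsilon^2}{72}\,r(t-\varepsilon)-\log3\ \le\ \log\tilde N(t)\ \le\ \log N_2(t)\ \le\ \frac{72\log(9/\varepsilon)}{\varepsilon^2}\,r(t+\varepsilon).$$

*When $r(t+\varepsilon)$ is finite, the rule with $\mathcal S=\mathcal S(t)$ and $\delta=\varepsilon^2/9$ achieves the upper bound.*

*Proof.* If the first inequality failed, some $Y\in\mathcal S(t-\varepsilon)$ would satisfy the hypothesis of Lemma 1 with $N=\tilde N(t)$. By (2), some piece would then have $\mathcal S(t)\cap\mathcal C(P)\ne\emptyset$, a contradiction.

For the last inequality we may assume that $\mathcal S(t)\neq\emptyset$ and that $r=r(t+\varepsilon)$ is finite. Let $Y\in\mathcal S(t)$ and $(I-\Pi)\bullet\Sigma\le2\delta$. Applying (1) with $\Sigma=VV^T$ and $V'=\Pi V$ gives $\|\Sigma-\Pi\Sigma\Pi\|_*\le2\sqrt{2\delta}<\varepsilon$. Hence $Y(x,xx^T+\Pi\Sigma\Pi)\in\mathcal S(t+\varepsilon)$, so $\|\Pi\Sigma\Pi\|\ge1/r$. Theorem 1 now applies. □

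Combining the two bounds compares the rule with every other way of subdividing the ball.

**Corollary 1.** *If $\tilde N(t+2\varepsilon)$ is finite, the rule in Theorem 2 produces at most $(3\tilde N(t+2\varepsilon))^{C}$ leaves, where $C=72^2\varepsilon^{-4}\log(9/\varepsilon)$.*

At a fixed tolerance, exact convexification and an optimal choice of pieces therefore save at most a polynomial over semidefiniteness and the constraints (4).

Convex envelopes have no such property. Consider the infeasible constraints

$$\|x\|^2\le\tfrac14,\qquad-\|x\|^2\le-\tfrac12.$$

The lifted relaxation is empty at the root. Now apply Lemma 1 to $Y(0,I/n)$ with $\varepsilon=\frac12$. Any subdivision with $\log(3N)\le n/288$ has a piece $P$ and a matrix $Y'\in\mathcal C(P)$ with $\|x'\|\le\frac12$ and $\operatorname{tr}X'\ge\frac12$. By [1, Theorem 1], the point $x'$ satisfies both constraints when the functions are replaced by their convex envelopes on $P$. The dominance proved in [1] can thus be worth an exponential number of nodes.

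## 4 Two bounds for the box

Now let $\mathcal F=[0,1]^n$. The argument of Lemma 1 no longer applies, because a matrix in $\mathcal D$ can be far from $\mathcal C(\mathcal F)$. We instead move a relaxed solution into one of the pieces using (A). For $0<\lambda<\frac12$, $\rho>0$ and $x\in[\lambda,1-\lambda]^n$, define

$$\mathcal K(x,\lambda,\rho)=\{z\in[\lambda,1-\lambda]^n\,:\,\|z-x\|\le\rho\}.$$

We need two standard facts.

- Marton's inequality [13]: let $\mu$ be a product measure on $n$ coordinates, and let $\nu$ be $\mu$ conditioned on an event of probability $p$. They can be coupled so that the expected number of differing coordinates is at most $\sqrt{(n/2)\log(1/p)}$.
- A real log-concave random variable with mean 0 and variance 1 has first absolute moment at least an absolute constant $2\kappa_0>0$ [5]. Its essential supremum is then at least $\kappa_0$. Consequently, a closed convex set that carries a log-concave law with mean $\bar z$ and covariance $\Lambda\succ0$ contains $\bar z+\Lambda^{1/2}u$ for all $\|u\|\le\kappa_0$.

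**Theorem 3.** *For all $0<\lambda<\frac12$, $\rho>0$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. For every $n$, every $x\in[\lambda,1-\lambda]^n$ and every subdivision of $[0,1]^n$ with at most $e^{\gamma n}$ members, there are a member $P$, a point $\bar z$ and a matrix $A$ such that*

$$\|\bar z-x\|\le\varepsilon\sqrt n,\qquad\|A-I\|_F\le\varepsilon\sqrt n,\qquad\bar z+A\big(\mathcal K(x,\lambda,\rho)-x\big)\subset P.$$

*Proof.* Let $\gamma=2\delta^2$, where $\delta>0$ will be taken small. Below, $C$ denotes constants that depend only on $\lambda$ and $\rho$.

*Step 1: choosing the piece.* For $0<a<1$, let $p_a$ be the probability density on $[0,1]$ that has mean $a$ and is proportional to an exponential function. It depends smoothly on $a$. Let $\mu$ be the product of the densities $p_{x_i}$. Its coordinate variances are at least $1/C$.

Some member $P$ has $\mu(P)\ge e^{-\gamma n}$. Let $\nu$ be $\mu$ conditioned on $P$. Since $P$ is convex, $\nu$ is log-concave. Marton's inequality gives a coupling of $y\sim\mu$ and $z\sim\nu$ with $\mathbb E\|y-z\|^2\le\delta n$. Let $\bar z$ and $\Lambda\succ0$ be the mean and covariance of $z$. Then $\|\bar z-x\|^2\le\delta n$.

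*Step 2: regression.* Write

$$z=\bar z+T(y-x)+\Lambda^{1/2}w,$$

where $w$ has mean zero and is uncorrelated with $y$. We claim that

$$\|T-I\|_F^2\le C\delta n,\qquad\mathbb E\|w\|^2\le C\delta n.\tag{6}$$

The first bound holds because $(T-I)(y-x)$ is the orthogonal projection of $z-y$ onto the linear functions of $y-x$.

For the second, let $\tilde y$ be $y-x$ with each coordinate scaled to unit variance, and let $\tilde z=\Lambda^{-1/2}(z-\bar z)$. Each of these vectors has $n$ orthonormal coordinates in $L^2$. Projecting either one onto the span of the other therefore leaves the same total squared residual, namely $n-\|\mathbb E\,\tilde z\tilde y^T\|_F^2$. For $\tilde z$ this residual is $\mathbb E\|w\|^2$. For $\tilde y$ it is at most $C\,\mathbb E\|y-z\|^2$, as we see by approximating $y_i-x_i$ by $z_i-\bar z_i$.

*Step 3: reweighting.* Call $\zeta$ *admissible* if $\|\zeta\|\le\rho$ and $x+\zeta\in[\lambda/2,1-\lambda/2]^n$. For such $\zeta$, Taylor's theorem gives

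$$h_i:=\frac{p_{x_i+\zeta_i}}{p_{x_i}}-1=\zeta_i\phi_i+u_i,\qquad\|\phi_i\|\le C,\quad\|u_i\|\le C\zeta_i^2.$$

Here $\phi_i$ does not depend on $\zeta$, and all three functions lie in the space $H_i$ of mean-zero square-integrable functions of $y_i$. Regard $h=(h_i)$ as an element of $H=\bigoplus_iH_i$, so that $\|h\|\le C$.

The weight $\Omega=\prod_i(1+h_i(y_i))$ is nonnegative, and it satisfies $\mathbb E\,\Omega=1$ and $\mathbb E[\Omega y]=x+\zeta$. Since $z\in P$,

$$\mathbb E[\Omega z]=\bar z+T\zeta+\Lambda^{1/2}\,\mathbb E[\Omega w]\ \in\ P.\tag{7}$$

To estimate $\mathbb E[\Omega w]$, choose an orthonormal basis $(\psi_\alpha)$ of $H$ made up of bases of the $H_i$. For $j\ge1$ define vectors

$$B_j(\alpha_1,\dots,\alpha_j)=\frac1{\sqrt{j!}}\,\mathbb E[w\,\psi_{\alpha_1}\cdots\psi_{\alpha_j}]$$

when the $j$ basis functions belong to distinct coordinates, and set $B_j=0$ otherwise. Define a Euclidean seminorm on $H$ by

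$$[h]^2=\sum_{j\ge1}\ \sum_{\alpha_2,\dots,\alpha_j}\Big\|\sum_{\alpha_1}h_{\alpha_1}B_j(\alpha_1,\dots,\alpha_j)\Big\|^2,$$

where $h_\alpha$ are the coordinates of $h$ in this basis. Products of basis functions over distinct coordinates are orthonormal. Bessel's inequality and (6) thus give $\sum_\alpha[\psi_\alpha]^2\le C\delta n$. Expanding $\Omega$ and using the Cauchy–Schwarz inequality,

$$\|\mathbb E[\Omega w]\|=\Big\|\sum_{j\ge1}\frac1{\sqrt{j!}}\sum_{\alpha_1,\dots,\alpha_j}h_{\alpha_1}\cdots h_{\alpha_j}B_j(\alpha_1,\dots,\alpha_j)\Big\|\le[h]\exp(\|h\|^2/2)\le C[h].\tag{8}$$

*Step 4: suppressing the sensitive directions.* Let $m_i$ be the sum of $[\psi_\alpha]^2$ over the basis of $H_i$. Then $[u]\le\sqrt{m_i}\,\|u\|$ for $u\in H_i$. The set $J=\{i:m_i\le\sqrt\delta\}$ omits at most $C\sqrt\delta\,n$ indices.

Let $G$ be the Gram matrix of $(\phi_i)_{i\in J}$ for the seminorm $[\cdot]$, so that $G_{ii}\le C\sqrt\delta$. Let $D$ equal $(I+\delta^{-1/4}G)^{-1}$ on the coordinates in $J$, and zero elsewhere. Then $\|D\|\le1$, and on the coordinates in $J$,

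$$DGD\preceq\delta^{1/4}I,\qquad(I-D)^2\preceq\delta^{-1/4}G.$$

Hence each row of $I-D$ indexed by $J$ has norm at most $C\delta^{1/8}$, and $\|I-D\|_F\le C\delta^{1/8}\sqrt n$.

Let $x+\theta\in\mathcal K(x,\lambda,\rho)$ and put $\zeta=D\theta$. Then $\zeta_i=0$ for $i\notin J$, and $|\zeta_i-\theta_i|\le C\delta^{1/8}$ for $i\in J$. For small $\delta$, the vector $\zeta$ is therefore admissible, and

$$[h]\le(\zeta_J^TG\zeta_J)^{1/2}+\sum_{i\in J}\sqrt{m_i}\,\|u_i\|\le C\delta^{1/8}.$$

*Step 5: absorbing the error.* By (7) and (8), there is a number $\tau=C\delta^{1/8}$, independent of $\theta$, such that

$$\bar z+TD\theta+\Lambda^{1/2}v\in P\quad\text{for some }v\text{ with }\|v\|\le\tau\kappa_0.$$

Take $\delta$ small enough that $\tau<1$. Since $\nu$ is log-concave, $P$ also contains $\bar z-\frac{1-\tau}\tau\Lambda^{1/2}v$. Combining these two points with weights $1-\tau$ and $\tau$ gives $\bar z+A\theta\in P$, where $A=(1-\tau)TD$. Finally, (6) and Step 4 give $\|A-I\|_F\le C\delta^{1/8}\sqrt n$. A sufficiently small $\delta$ completes the proof. □

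**Corollary 2.** *For all $0<\lambda<\frac12$, $\rho>0$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all $n$ and $k\ge2$. Let $x\in[\lambda,1-\lambda]^n$ and $Y(x,X)\in\mathcal R_k(\mathcal K(x,\lambda,\rho))$. Then every subdivision of the box with at most $e^{\gamma n}$ members has a member $P$ and a matrix $Y'\in\mathcal R_k(P)$ with $\Delta(Y,Y')\le\varepsilon$.*

*Proof.* Products of opposite supporting halfspaces give $\|\Sigma\|\le\rho^2$ and $\operatorname{tr}\Sigma\le n/4$. Apply Theorem 3 with accuracy $\varepsilon'$, and obtain $Y'$ from (A). If $\Sigma=VV^T$, then $\|AV-V\|_F\le\rho\varepsilon'\sqrt n$. By (1), $\Delta(Y,Y')\le\varepsilon$ once $\varepsilon'$ is small in terms of $\rho$ and $\varepsilon$. □

To check the hypothesis of Corollary 2, note that the box and the ball defining $\mathcal K(x,\lambda,\rho)$ have a common interior point. By convex duality, every affine function that is nonnegative on their intersection is a nonnegative combination of the functions

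$$z_i-\lambda,\qquad1-\lambda-z_i,\qquad1+a^T(z-x)\quad(\|a\|\le1/\rho).\tag{9}$$

It therefore suffices to test products of these. We call the first two kinds *box factors* and the third kind *ball factors*.

**Theorem 4.** *Let $\mathcal F=[0,1]^n$. For all $\varepsilon,\beta>0$ there are constants $C=C(\varepsilon)$ and $\gamma=\gamma(\varepsilon,\beta)>0$ such that, for all $n$, $q$ and $t$:*

1. *$\log N_2(t)\le C\,r(t+\varepsilon)$. When this bound is finite, the rule of Section 2 achieves it with $\delta$ depending only on $\varepsilon$.*
2. *If $r(t-\varepsilon)\ge\beta n$, then $\log N_2(t)>\gamma n$.*

*Proof.* For part 1 we may assume that $\mathcal S(t)\neq\emptyset$ and that $r=r(t+\varepsilon)$ is finite. We check the assumption of Theorem 1. Let $Y\in\mathcal S(t)$ and $(I-\Pi)\bullet\Sigma\le2\delta n$. Write $\Sigma=VV^T$, where the rows of $V$ have norm at most $\frac12$.

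At most $2\sqrt\delta\,n$ rows of $\Pi V$ differ from the corresponding rows of $V$ by more than $\delta^{1/4}$. Replace those rows of $\Pi V$ by zero, and call the result $V'$. Then

$$\|V'\|^2\le\|\Pi\Sigma\Pi\|,\qquad\|V-V'\|_F^2\le3\sqrt\delta\,n.$$

Each entry of $V'V'^T$ is either zero or within $2\delta^{1/4}$ of the corresponding entry of $\Sigma$. Thus $Y(x,xx^T+V'V'^T)$ violates each RLT constraint of the box by at most $2\delta^{1/4}$.

Now apply the contraction $z\mapsto\lambda e+(1-2\lambda)z$ with $\lambda^2=2\delta^{1/4}$. Each bound constraint $g$ becomes $\lambda+(1-2\lambda)g$, so the resulting matrix $Y'$ lies in $\mathcal D$. By (1), $\Delta(Y,Y')=O(\delta^{1/8})$, which is at most $\varepsilon$ for small $\delta$. Hence $Y'\in\mathcal S(t+\varepsilon)$, and $\|\Pi\Sigma\Pi\|\ge\|\Sigma'\|\ge n/r$, as required.

For part 2, let $K=\max\{1,1/\beta\}$ and choose a point of $\mathcal S(t-\varepsilon)$ with $\|\Sigma\|\le K$. Apply $z\mapsto2\lambda e+(1-4\lambda)z$, with $\lambda$ small in terms of $\varepsilon$. We obtain $Y\in\mathcal S(t-\varepsilon/2)\cap\mathcal R_2([2\lambda,1-2\lambda]^n)$, still with $\|\Sigma\|\le K$.

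Put $\rho=K/\lambda$ and consider the linearized products of the functions (9). A product of two box factors is nonnegative. A box factor times a ball factor gives at least $\lambda-K/\rho=0$. Two ball factors give at least $1-K/\rho^2\ge0$. Therefore $Y\in\mathcal R_2(\mathcal K(x,\lambda,\rho))$. By Corollary 2 with accuracy $\varepsilon/2$, and by (2), every subdivision with at most $e^{\gamma n}$ members has a member with $\mathcal S(t)\cap\mathcal R_2(P)\neq\emptyset$. □

Taking $\varepsilon=|t|/2$ in the two parts gives a criterion for subexponential trees.

**Corollary 3.** *Consider a sequence of normalized instances on boxes of dimension $n\to\infty$. Then $\log N_2(t)=o(n)$ for every fixed $t<0$ if and only if $r(t)=o(n)$ for every fixed $t<0$.*

Unlike Theorem 2, Theorem 4 gives no matching lower bound when $r=o(n)$. We do not know whether one holds.

## 5 Applications

We apply Corollary 2 to the problem

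$$\text{(QPB)}\qquad z^*=\min\{x^TQx+c^Tx\,:\,x\in\mathcal F\},$$

where $\mathcal F$ is a box and the data are random. The entries $Q_{ij}$, $i\le j$, are independent samples from a fixed bounded distribution with mean 0 and variance $\sigma^2>0$. The entries of $c$ are uniformly bounded. This is modeled on the test problems of [18] used in [1], and an atom at zero allows any fixed density. The *degree-$k$ bound* of a subdivision is the least value of $Q\bullet X+c^Tx$ over all its members $P$ and all $Y\in\mathcal R_k(P)$. "With high probability" means with probability tending to 1 as $n\to\infty$.

Let $W=-Q/(\sigma\sqrt n)$, and let $\omega$ be the semicircle law on $[-2,2]$. In probability, $\|W\|\to2$ and, for every fixed continuous $f$,

$$\max_{i,j}\Big|f(W)_{ij}-I_{ij}\int f\,d\omega\Big|\to0.\tag{10}$$

For $f(t)=1/(t-u)$ with $u$ nonreal, (10) follows from the entrywise semicircle law [10]. The general case follows by uniform approximation on $[-3,3]$.

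We first bound the true optimum by a standard Gaussian comparison.

**Lemma 2.** *For fixed $b\ge0$, with high probability*

$$\max_{s\in\{\pm1\}^n}\frac{(s+be)^TW(s+be)}n\le\kappa(b)+o(1),\qquad\kappa(b)=\sqrt{\frac{8(1+b^2)}\pi}\,\exp\frac{b^2}{\pi(1+b^2)^2}.$$

*Proof.* By the bounded differences inequality [6], the unnormalized maximum has fluctuations of order $\sqrt n$ at most. It therefore suffices to bound its expectation.

As in [7], we may take $W$ to be Gaussian, with variance $1/n$ off the diagonal and $2/n$ on it. Indeed, the diagonal contributes $O(\sqrt n)$. Replacing the maximum by $\theta^{-1}\log\sum_s\exp(\theta\,\cdot)$ costs $O(n/\theta)$. Exchanging the off-diagonal entries one at a time then costs $O(\theta^2\sqrt n)$ in total, by a third-order Taylor expansion. Both errors are $o(n)$ for $\theta=n^{1/6}$.

Let $g\in\Re^n$ and $g_0\in\Re$ be standard Gaussians, independent of each other and of $W$. For $v=s+be$, compare the processes

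$$v^TWv+\sqrt{2/n}\,\|v\|^2g_0\qquad\text{and}\qquad2\|v\|\,g^Tv/\sqrt n.$$

At $(v,v')$, the covariance of the first exceeds that of the second by $(2/n)(v^Tv'-\|v\|\|v'\|)^2$, which vanishes for $v=v'$. By Slepian's inequality [6] and Jensen's inequality, $\mathbb E\max_v v^TWv$ is at most the expected maximum of the second process.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Among vectors $s$ with a fraction $\Phi(\tau)$ of entries equal to $+1$, the maximum of $g^Tv/n$ is $2\varphi(\tau)+o(1)$, uniformly in $\tau$, by the law of large numbers. The expected maximum of the second process, divided by $n$, thus tends to

$$\max_\tau\ 4\varphi(\tau)\sqrt{1+b^2+2b(2\Phi(\tau)-1)}.$$

Using $2\Phi(\tau)-1\le2|\tau|/\sqrt{2\pi}$ and $\sqrt{1+u}\le\exp(u/2)$, and then maximizing over $\tau$, bounds this by $\kappa(b)$. □

We will use the values $\kappa(0)<1.596$, $\kappa(5/9)<1.934$ and $\kappa(1)<2.444$.

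**Theorem 5.** *Fix $k\ge2$ and $\varepsilon>0$. There is $\gamma>0$ such that the following hold for random QPB with high probability.*

1. *If $\mathcal F=[0,1]^n$, every subdivision with at most $e^{\gamma n}$ members has degree-$k$ bound less than $z^*-0.009\,|z^*|$.*
2. *If $\mathcal F=[-1,1]^n$, every such subdivision has degree-$k$ bound at most $-(2-\varepsilon)\sigma n^{3/2}$, whereas $z^*\ge-1.6\,\sigma n^{3/2}$.*

*Proof.* We first construct relaxed solutions on $[0,1]^n$ from the top of the spectrum of $W$, as is done at the root in [3, 14]. Fix a small $\eta>0$. Choose a continuous $f\ge0$ supported in $[2-\eta,2]$ with $\int f\,d\omega=1-\eta$. For $a\in\{0,\frac45\}$ and any $s\in\{\pm1\}^n$, put

$$x=\frac{e+as}2,\qquad\theta=\frac{1-a^2}4,\qquad\Sigma=\theta f(W),\qquad X=xx^T+\Sigma.$$

Then $Y(x,X)\succeq0$, and (10) gives, with high probability,

$$W\bullet\Sigma\ge\theta(2-3\eta)n.\tag{11}$$

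We claim that $Y\in\mathcal R_k(\mathcal K(x,\lambda,\rho))$ for $\lambda=\eta/40$ and a constant $\rho$ that depends only on $k$ and $f$. Let $\xi_i$ be independent Bernoulli variables with means $x_i$, and let $y=x+\sqrt{1-\eta}\,(\xi-x)$. Then $y\in[2\lambda,1-2\lambda]^n$, and $y$ has mean $x$ and covariance $(1-\eta)\theta I$. The matrix $E=\Sigma-(1-\eta)\theta I$ has bounded norm, and by (10) its entries tend to zero uniformly. For a polynomial $p$ define

$$L(p)=\mathbb E\Big[\Big(\exp\Big(\tfrac12\sum_{i,j}E_{ij}\partial_i\partial_j\Big)p\Big)(y)\Big],$$

where the expectation is over $y$ only. This functional has moments $(x,X)$. For affine functions $g_1,\dots,g_k$,

$$L(g_1\cdots g_k)=\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\nabla g_i^TE\,\nabla g_j\ \cdot\ \mathbb E\prod_{l\text{ unmatched}}g_l(y),$$

where $\mathcal M$ runs over the partial matchings of $\{1,\dots,k\}$.

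Take a product of $k$ functions from (9), and expand each ball factor as $1+\ell$. The term containing only box factors has value at least $\lambda^k-o(1)$, because every nonempty matching contributes an entry of $E$. Every other term contains some $\ell$ and is $O(1/\rho)$. Indeed, a matched $\ell$ has $\|\nabla\ell\|\le1/\rho$, while an unmatched one has $(\mathbb E|\ell(y)|^k)^{1/k}=O(1/\rho)$ by Hoeffding's inequality. This proves the claim for large $\rho$, simultaneously for all $s$.

By Corollary 2, there is $\gamma>0$ such that every subdivision with at most $e^{\gamma n}$ members has a member $P$ and $Y'\in\mathcal R_k(P)$ with $\Delta(Y,Y')\le\eta$. Passing from $Y$ to $Y'$ changes the objectives below by $O(\eta)\,\sigma n^{3/2}$.

The linear term and the diagonal of $Q$ contribute only $O(n)$ to any objective value. Without the diagonal the objective is multilinear, so $z^*$ is within $O(n)$ of the minimum of $x^TQx$ over the vertices.

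For part 1, take $a=\frac45$, so that $\theta=0.09$. Choose $s$ so that $x^*=(e+s)/2$ maximizes $x^TWx$ over the vertices. Lemma 2 with $b=1$ gives $|z^*|\le0.612\,\sigma n^{3/2}$. Since $e^TWe=o(n)$ in probability, Lemma 2 with $b=1/(1+a)=5/9$ gives

$$x^{*T}Wx^*-x^TWx=\theta\,(s+be)^TW(s+be)+o(n)\le1.934\,\theta n.$$

Together with (11), this yields

$$W\bullet X\ge x^{*T}Wx^*+0.09\,(0.066-3\eta)\,n.$$

For small $\eta$, the objective value of $Y'$ is therefore at most $z^*-0.0057\,\sigma n^{3/2}$. Part 1 follows because $0.009\times0.612<0.0057$.

For part 2, take $a=0$ and change variables by $z\mapsto2z-e$, which preserves the relaxations by (A). The matrix $Y$ becomes $Y(0,f(W))$. By (11), the image of $Y'$ has objective value at most $-(2-O(\eta))\sigma n^{3/2}$. The bound on $z^*$ is Lemma 2 with $b=0$. □

On $[-1,1]^n$, the αBB underestimator with every $\alpha_i$ equal to $\|Q\|$ already gives the bound $-(2+o(1))\sigma n^{3/2}$ at the root. Part 2 shows that, to leading order, semidefiniteness, RLT, triangle inequalities and subexponentially many convex pieces together do not improve on it, although it misses the optimum by at least about 25%. The order of the exponent is correct. On a grid of small fixed mesh $h$, which has $\exp(O(n))$ cells, every relaxed solution has $\operatorname{tr}\Sigma\le nh^2/4$, so the error is $O(h^2)\,\sigma n^{3/2}$.

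By [1, Theorem 4], the lower bounds in Theorem 5 also apply to αBB and D.C. underestimators on polyhedral pieces. Our constant $\gamma$ is very small, so the theorem says nothing about the dimensions tested in [1]. It does show that the exactness observed there cannot persist as $n$ grows, and that no spatial branching rule can restore it with subexponentially many nodes.

## References

[1] K.M. Anstreicher. On convex relaxations for quadratically constrained quadratic programming. *Math. Prog.*, 136:233–251, 2012. Theorem numbers refer to the manuscript of July 2010.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Proc. NeurIPS*, 2021.

[3] A.S. Bandeira, D. Kunisky, and A.S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243, 2020.

[4] B. Barak, P.K. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proc. STOC*, 2017.

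[5] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:215–222, 2006.

[8] S.S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Math. Prog.*, 198:539–559, 2023.

[9] K. Du and R.B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 5:253–265, 1994.

[10] L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.*, 229:1435–1515, 2012.

[11] M. Ghosh, F.G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *Proc. FOCS*, 2020.

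[12] M. Gläser and M.E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

[13] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

[14] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *Proc. STOC*, 2016.

[15] A. Saxena, P. Bonami, and J. Lee. Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Prog.*, 124:383–411, 2010.

[16] H.D. Sherali and W.P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1998.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6:587–600, 1996.

[18] D. Vandenbussche and G. Nemhauser. A branch-and-cut algorithm for nonconvex quadratic programs with box constraints. *Math. Prog.*, 102:559–575, 2005.

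[19] S.A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Prog.*, 57:279–311, 1992.
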